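\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\Ent}{\mathcal{E}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\hX}{\hat X}
\newcommand{\hO}{\hat O}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}

\title{Neural Jump ODEs without a Noise Model:\\
Irregular Observation Times Remove Unknown Measurement Bias\\ at the Minimax Rate}
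\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{Path-Dependent Neural Jump ODE (PD-NJ-ODE)} learns optimal forecasts from noisy observations if the bias of each measurement, given the earlier ones, is zero or known \citep{AHKT}. This excludes noise with unknown serial correlation. We show that irregular observation times make such knowledge unnecessary. The bias may be any unknown function of the past, provided that the noise eventually forgets. The optimal prediction then equals the biased prediction plus the expected sum of its future jumps. This gives a consistent method even if the observation times depend on earlier observations in an unknown way. For i.i.d.\ gaps between observations we prove that learning is possible exactly when the gap law overlaps one of its higher convolution powers, and we determine the minimax risk for every bounded convex class of forecasts and every memory profile of the noise. Exponentially fading memory costs a factor $\log N$ in the sample size $N$. Memory fading like $j^{-\gamma}$ changes the rate $N^{-2/(2+p)}$ into $N^{-2/(2+p+1/\gamma)}$. Finally, we predict a single arbitrary signal online, with the optimal regret exponent, while an adversary corrupts every measurement.
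\end{abstract}

\section{Introduction}

The Neural Jump ODE \citep{HKT} and its path-dependent version \citep{KNT} learn the conditional expectation of a continuous-time process from irregular observations, with no model for its dynamics. \citet{AHKT} showed that clean observations are not needed for this. If $O_k=X_{t_k}+\epsilon_k$, it suffices to predict the next noisy value and to subtract the conditional mean $\beta_k$ of $\epsilon_k$ given the past. Their method therefore needs no model for the signal, but it does need one for the noise: $\beta_k$ has to be a \emph{known} function of the earlier observations.

For independent centered noise $\beta_k=0$. As soon as the errors are correlated, however, computing $\beta_k$ means estimating the past errors from the past observations, which is the filtering problem one wanted to solve. The obstacle looks fundamental. On a regular time grid it is, because correlated noise can imitate a signal perfectly.

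In this work we show that it disappears when the observation times are sufficiently irregular. The signal evolves with the clock, while the bias changes from one measurement to the next, and irregular times tell the two apart. In the simplest case of bounded variables and Poisson observation times with rate $\lambda$ and gaps $\Delta_j$, our main identity reads
\begin{equation}\label{eq:poisson}
\E\Big[O_{k+m}+\sum_{j=k}^{k+m-1}(1-\lambda\Delta_j)\,O_j\;\Big|\;\A_{k-1}\Big]
=\E\big[X_{t_k}+\epsilon_{k+m}\;\big|\;\A_{k-1}\big],
\end{equation}
where $\A_{k-1}$ is the observed past. The left side involves only data. On the right side the \emph{next} value of the signal is paired with an error from the \emph{distant future}, which the past can hardly predict. The variance of the statistic grows only linearly in $m$, and we prove that this price cannot be lowered.

\subsection{Related Work}

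The closest work is \citet[Section~3.3]{AHKT}. We keep its assumption that $\beta_k$ is a function of the previous observations and drop the assumption that this function is known. Later work on NJ-ODEs treats input-output systems \citep{HKST}, generation \citep{CKT} and function-valued processes \citep{KLT}. To our knowledge none of it covers an unknown conditional bias.

Training on noisy targets is the principle of Noise2Noise \citep{Lehtinen} and Noise2Self \citep{Batson}; see \citet{Tachella} for a recent survey. The usual remedy for correlated noise is to hide from the input all measurements whose errors are correlated with the target \citep{Broaddus}. For a time series this discards the most recent observations. We recover the optimal prediction given all of them.

The distinction between elapsed time and the number of measurements is not new. \citet{McArdle} vary retest intervals to separate development from practice effects in parametric models. \citet{Jacod} and \citet{LiLinton} estimate moments of dependent microstructure noise, using that the signal is almost constant over many consecutive observations. Our setting is nonparametric, the gaps do not shrink, and the signal need not be continuous. Randomised inputs are known to neutralise arbitrary noise in regression and bandit problems \citep{Goldenshluger,Krishnamurthy}. That idea identifies \emph{differences} between inputs, which for us are differences between forecast horizons. The difficulty here is to recover the \emph{level}. Prediction of individual sequences from noisy data was studied by \citet{Weissman} under stochastic assumptions on the noise.

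We use several classical ideas: revisions of an optimal forecast are unpredictable \citep{Nordhaus}; adding the expected future increments to a process makes it a martingale \citep{Gordin,Beveridge}; observation times can be reweighted by their inverse intensity \citep{Lin}; and local entropy governs minimax rates \citep{LeCam,Birge,Neykov}.

\subsection{Outline of the Work}

Section~\ref{sec:recall} recalls what the noise-adapted loss of \citet{AHKT} learns. In Section~\ref{sec:unknown} we prove the jump formula and derive a consistent method that knows neither the signal, nor the noise, nor the observation framework (Theorem~\ref{thm:jump}). For a known framework, Section~\ref{sec:known} gives a single loss function with a finite-sample guarantee (Theorem~\ref{thm:oracle}). Section~\ref{sec:minimax} contains the characterisation of learnability and of the minimax risk (Theorem~\ref{thm:minimax}), and an estimator that adapts to the memory of the noise. Section~\ref{sec:online} treats one path with adversarial noise (Theorem~\ref{thm:online}).

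\section{Recall: the PD-NJ-ODE with Noisy Observations}\label{sec:recall}

\subsection{Intuitive Example}

A laboratory reports the deviation of a blood marker from its normal value, and a high reading tends to be followed by another one. There are two explanations. The readings may be exact and the marker an Ornstein--Uhlenbeck process, so that the optimal forecast at time $s$ is $e^{-(s-t_{k-1})}O_{k-1}$. Or the marker may be zero and the errors a Gaussian autoregression with coefficient $a$, so that the optimal forecast is $0$. With a constant gap $\Delta$ and $a=e^{-\Delta}$, both explanations can produce the same law of the data.

With irregular gaps they differ. In the first case, the best prediction of the next reading decays between observations and its jumps at observations are unpredictable. In the second case it equals $aO_{k-1}$ throughout the gap, and it decays \emph{through its jumps}. The expected sum of these jumps is $-aO_{k-1}$, which is exactly the required correction. We will see that this is a general law.

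\subsection{Technical Background and Notation}

The signal is a real process $X_t=x(\xi,t)$, $t\ge0$, where $x$ is jointly measurable and $\xi$ is a random element of a Polish space. This includes all c\`adl\`ag processes. It is observed at finite random times $0=t_0<t_1<t_2<\cdots$, with gaps $\Delta_k:=t_k-t_{k-1}$, through
\[
O_k=X_{t_k}+\epsilon_k,\qquad k\ge1.
\]
The $\sigma$-algebra $\A_k$ is generated by everything recorded up to and including the $k$-th observation. Besides $(t_j,O_j)_{j\le k}$ this may comprise initial data, covariates and further coordinates of the process. We write $\A_{k-}:=\A_{k-1}\vee\sigma(t_k)$ and denote by $\kappa_k$ the conditional law of $t_k$ given $\A_{k-1}$. The kernels $\kappa_k$ form the \emph{observation framework}. Unlike \citet{AHKT}, we measure the length of a record by its number of observations instead of a time horizon.

\begin{assumption}\label{ass:basic}
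For every $k\ge1$:
\begin{enumerate}[label=(\roman*),nosep]
\item $\xi$ and $t_k$ are conditionally independent given $\A_{k-1}$;
\item $X_{t_k}$ and $\epsilon_k$ are square-integrable;
\item the conditional bias $\beta_k:=\E[\epsilon_k\mid\A_{k-}]$ is $\A_{k-1}$-measurable.
\end{enumerate}
\end{assumption}

Item (i) corresponds to Assumption~4.1(ix) of \citet{AHKT}, and item (iii) to the form of the bias in their Section~3.3. The noise need not be centered, stationary or independent of the signal.

A \emph{forecast at step $k$} is an $\A_{k-1}\otimes\mathcal B([0,\infty))$-measurable function $Y=Y(s)$ with
\[
\|Y\|_k^2:=\E\,|Y(t_k)|^2=\E\int|Y|^2\,d\kappa_k<\infty .
\]
This is the $L^2$-version of the pseudo metric $d_k$ of \citet{AHKT}. A PD-NJ-ODE produces such forecasts: its latent state is updated by a neural network at $t_{k-1}$ and then follows a neural ODE in $s$. The \emph{optimal prediction} is
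\[
\hX_k(s):=\E[X_s\mid\A_{k-1}],
\]
defined by integrating $x(\cdot,s)$ against the conditional law of $\xi$, and set to $0$ where this integral does not exist. By (i), $\hX_k(t_k)=\E[X_{t_k}\mid\A_{k-}]$. Hence the \emph{biased prediction}
\[
\hO_k(s):=\hX_k(s)+\beta_k
\]
satisfies $\hO_k(t_k)=\E[O_k\mid\A_{k-}]$, and for every forecast $Y$ at step $k$,
\begin{equation}\label{eq:oldloss}
\E\,|O_k-Y(t_k)|^2=\E\,|O_k-\hO_k(t_k)|^2+\|Y-\hO_k\|_k^2 .
\end{equation}
The left side is the $k$-th term of the noise-adapted loss. Training on it yields $\hO_k$, from which $\hX_k$ follows if $\beta_k$ is known.

\section{PD-NJ-ODE with an Unknown Conditional Bias}\label{sec:unknown}

Since $\beta_k$ does not depend on $s$, the biased prediction has the correct dynamics between observations. Only its jumps and its starting value are wrong. We now use the jumps to determine $\beta_k$.

\subsection{Setting with an Unknown Bias}

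\begin{assumption}[Forgetting]\label{ass:memory}
There is a non-increasing sequence $\rho(j)\to0$ such that
$\|\E[\epsilon_{k+j}\mid\A_k]\|_{L^2}\le\rho(j)$ for all $k\ge0$ and $j\ge1$.
\end{assumption}

This is a mixingale-type condition \citep{McLeish}, and we call $\rho$ the \emph{memory profile}. For $m\ge0$ we set
\[
R_k^m:=\E[\epsilon_{k+m}\mid\A_{k-1}]=\E[\beta_{k+m}\mid\A_{k-1}],
\]
so that $\|R_k^m\|_{L^2}\le\rho(m+1)$ under Assumption~\ref{ass:memory}.

\begin{assumption}[Irregularity]\label{ass:overlap}
There are a deterministic probability kernel $q(t,ds)$ on $[0,\infty)$ and a constant $\Lambda$ such that, almost surely and for all $k\ge1$,
\[
q(t_{k-1},\cdot)\le\Lambda\kappa_k
\qquad\text{and}\qquad
\kappa_kq:=\int q(t,\cdot)\,\kappa_k(dt)\le\Lambda\kappa_k .
\]
\end{assumption}

One should think of $q(t,\cdot)$ as a short window after $t$. The assumption says that a time shortly after $t_k$ is a possible value of $t_{k+1}$, and would also have been a possible value of $t_k$. For a sequence $Y=(Y_j)$ of forecasts we define the \emph{jump} at the $j$-th observation as the revision of the forecast on this window,
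\[
J_j(Y):=\int\big(Y_{j+1}(s)-Y_j(s)\big)\,q(t_j,ds).
\]
The method has two stages and uses $q$, but not the kernels $\kappa_k$. Fix $k,m\ge1$.
\begin{enumerate}[nosep]
\item Train forecasts $Y_j$ with the loss \eqref{eq:oldloss}. Let $e_j^2=\|Y_j-\hO_j\|_j^2$ be their excess losses.
\item Freeze $Y$ and train an $\A_{k-1}$-measurable output $Z_k$ with the loss $\E\,|Z_k-\sum_{j=k}^{k+m-1}J_j(Y)|^2$. Let $\tilde e_k^{\,2}$ be its excess over the smallest possible value of this loss.
\end{enumerate}
The final forecast is $Y_k+Z_k$.

\subsection{Convergence Theorem with an Unknown Bias}

\begin{theorem}\label{thm:jump}
Under Assumptions~\ref{ass:basic} and~\ref{ass:overlap}, for all $k,m\ge1$,
\begin{equation}\label{eq:jump}
\hO_k(s)+\E\Big[\sum_{j=k}^{k+m-1}J_j(\hO)\;\Big|\;\A_{k-1}\Big]=\hX_k(s)+R_k^m .
\end{equation}
If Assumption~\ref{ass:memory} holds as well, then the law of the recorded data determines every $\hX_k$ up to $\|\cdot\|_k$-null functions, and
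\begin{equation}\label{eq:twostage}
\|Y_k+Z_k-\hX_k\|_k\le e_k+\tilde e_k+2\sqrt\Lambda\sum_{j=k}^{k+m}e_j+\rho(m+1).
\end{equation}
\end{theorem}

The proof rests on two properties of the jumps.

\begin{lemma}\label{lem:jumps}
Under Assumptions~\ref{ass:basic} and~\ref{ass:overlap},
\[
\|J_j(Y)\|_{L^2}\le\sqrt\Lambda\,\big(\|Y_j\|_j+\|Y_{j+1}\|_{j+1}\big)
\qquad\text{and}\qquad
\E[J_j(\hO)\mid\A_{j-1}]=\E[\beta_{j+1}-\beta_j\mid\A_{j-1}].
\]
\end{lemma}

\begin{proof}
The two inequalities in Assumption~\ref{ass:overlap} give
\[
\E\int|Y_{j+1}|^2\,q(t_j,ds)\le\Lambda\|Y_{j+1}\|_{j+1}^2,\qquad
\E\int|Y_j|^2\,q(t_j,ds)=\E\int|Y_j|^2\,d(\kappa_jq)\le\Lambda\|Y_j\|_j^2 ,
\]
and the first claim follows from Jensen's inequality. Let $U:=\int X_s\,q(t_j,ds)$. By Assumption~\ref{ass:basic}(i), $\kappa_j$ is also the law of $t_j$ given $\A_{j-1}\vee\sigma(\xi)$, so the same computation shows $\E U^2\le\Lambda\E X_{t_j}^2<\infty$. Since $t_j$ is $\A_j$-measurable, Fubini's theorem gives
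\[
\E[U\mid\A_j]=\int\hX_{j+1}(s)\,q(t_j,ds).
\]
The conditional laws of $\xi$ given $\A_{j-}$ and given $\A_{j-1}$ coincide, so likewise
\[
\E[U\mid\A_{j-}]=\int\hX_j(s)\,q(t_j,ds).
\]
Therefore $J_j(\hO)=\E[U\mid\A_j]-\E[U\mid\A_{j-}]+\beta_{j+1}-\beta_j$. The first two terms cancel after conditioning on $\A_{j-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jump}]
By Lemma~\ref{lem:jumps} and the tower property, the conditional expectation in \eqref{eq:jump} telescopes to $R_k^m-\beta_k$. This proves \eqref{eq:jump}. The law of the data determines $\hO_j$ up to $\|\cdot\|_j$-null functions by \eqref{eq:oldloss}, and hence $J_j(\hO)$ almost surely by the lemma. Letting $m\to\infty$ in \eqref{eq:jump} determines $\hX_k$.

Let $Z^*:=\E[\sum_{j=k}^{k+m-1}J_j(Y)\mid\A_{k-1}]$, so that $\|Z_k-Z^*\|_{L^2}=\tilde e_k$. By \eqref{eq:jump},
\[
Y_k+Z_k-\hX_k=(Y_k-\hO_k)+(Z_k-Z^*)+\sum_{j=k}^{k+m-1}\E[J_j(Y-\hO)\mid\A_{k-1}]+R_k^m .
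\]
The triangle inequality and the lemma give \eqref{eq:twostage}.
\end{proof}

The bound \eqref{eq:twostage} does not depend on the architecture. Both stages are ordinary least squares regressions of observed variables. If they are carried out consistently, we obtain convergence to $\hX_k$ by letting first $\tilde e_k\to0$, then $e_j\to0$ and finally $m\to\infty$. For finite-dimensional records, methods that are consistent for every distribution exist \citep{Stone}.

\begin{rem}\label{rem:cesaro}
We may average \eqref{eq:jump} over $m$. For identification it is therefore enough that $m^{-1}(\epsilon_{k+1}+\dots+\epsilon_{k+m})\to0$ in $L^2$. This covers every centered, square-integrable, stationary ergodic noise, even a periodic one.
\end{rem}

\subsection{Conditional Moments}

\citet[Remark~3.6]{AHKT} obtain higher moments when the conditional moments of the noise are known. It is enough to know their long-run limits.

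\begin{cor}
Let Assumptions~\ref{ass:basic} and~\ref{ass:overlap} hold with bounded $X$ and $\epsilon$. Suppose that $\epsilon_k$ is conditionally independent of $(\xi,t_k)$ given $\A_{k-1}$, and that $\E[\epsilon_{k+m}^p\mid\A_{k-1}]\to\mu_p$ in $L^2$ as $m\to\infty$, for all $k,p\ge1$ and known constants $\mu_p$. Then the law of the data determines the conditional law of $X_{t_k}$ given $\A_{k-}$.
\end{cor}

\begin{proof}
Let $\hX_k^{(p)}(s):=\E[X_s^p\mid\A_{k-1}]$ and $\beta_k^{(p)}:=\E[\epsilon_k^p\mid\A_{k-1}]$. Then
\[
\E[O_k^p\mid\A_{k-}]=\sum_{l=0}^p\binom pl\hX_k^{(p-l)}(t_k)\,\beta_k^{(l)}.
\]
If all quantities of order less than $p$ are determined, then so is $\hX_k^{(p)}+\beta_k^{(p)}$ for every $k$. The proof of \eqref{eq:jump} applies to these forecasts unchanged. In the limit it determines $\hX_k^{(p)}+\mu_p$, and hence $\hX_k^{(p)}$ and $\beta_k^{(p)}$. A law with bounded support is determined by its moments.
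\end{proof}

\subsection{Examples Satisfying the Assumptions}

\begin{example}[Noise]
Assumption~\ref{ass:basic}(iii) holds whenever $t_k$ is conditionally independent of $\epsilon_k$ given $\A_{k-1}$. So $(\epsilon_k)$ can be a sequence with any joint law, such as an autoregression or a long-memory process. It may also react to earlier readings, earlier signal values and earlier gaps. One can add any conditionally centered error, whose size may depend on the current state and gap.
\end{example}

\begin{example}[Observation frameworks]
Suppose that $\kappa_k$ has a hazard rate on $(t_{k-1},\infty)$ with values in $[a,b]\subset(0,\infty)$, depending on the observed past in any way. Let $q(t,\cdot)$ be uniform on $(t,t+1]$. The density of $\kappa_k$ is at least $ae^{-b}$ on $(t_{k-1},t_{k-1}+1]$, and it falls by at most a factor $e^bb/a$ over one unit of time. Hence Assumption~\ref{ass:overlap} holds with $\Lambda=e^b\max(1,b)/a$. Similarly, suppose that each point of the integer grid is observed with a conditional probability in $[p,1-p]$, where $p>0$. Then we can take $q(t,\cdot)=\delta_{t+1}$ and $\Lambda=p^{-2}$.
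\end{example}

\begin{rem}\label{rem:necessary}
Neither condition on the noise can simply be omitted. Without forgetting, a constant can be moved from the signal to the noise. Without Assumption~\ref{ass:basic}(iii), the choice $X_t=ce^{-t}$, $\epsilon_k=-X_{t_k}$ gives the same data for every $c$. Noise that evolves with the clock cannot be told apart from the signal.
\end{rem}

\section{PD-NJ-ODE with a Known Observation Framework}\label{sec:known}

In \eqref{eq:twostage} the errors of $m$ further regressions add up. If the kernels $\kappa_k$ are known, for instance because the times are randomised by design, these regressions can be avoided.

\subsection{Setting with a Known Framework}

\begin{definition}\label{def:contrast}
The framework admits \emph{contrasts of lag $r\ge1$} if there are uniformly bounded $\A_{k+r}$-measurable weights $a_k,c_k$, computed from the observation times and their kernels, such that $D_k:=a_kO_k-c_kO_{k+r}$ satisfies
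\begin{equation}\label{eq:contrast}
\E[D_k\mid\A_{k-1}]=\E[\epsilon_k-\epsilon_{k+r}\mid\A_{k-1}],\qquad k\ge1,
\end{equation}
for every signal and noise obeying Assumption~\ref{ass:basic}.
\end{definition}

We speak of a \emph{renewal framework} with gap law $\kappa$ if each $\Delta_k$ has law $\kappa$ and is independent of $\A_{k-1}$.

\begin{lemma}\label{lem:contrast}
\begin{enumerate}[label=(\alph*),nosep]
\item Under Assumption~\ref{ass:overlap} there are contrasts of lag $1$.
\item A renewal framework admits contrasts of lag $r$ if $\kappa$ and $\kappa^{*(r+1)}$ are not mutually singular.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take
\[
a_k:=\frac{d(\kappa_kq)}{d\kappa_k}(t_k),\qquad c_k:=\frac{dq(t_k,\cdot)}{d\kappa_{k+1}}(t_{k+1}),
\]
which lie in $[0,\Lambda]$. Then $\E[a_kO_k\mid\A_{k-1}]=\int\hO_k\,d(\kappa_kq)$ and $\E[c_kO_{k+1}\mid\A_k]=\int\hO_{k+1}(s)\,q(t_k,ds)$. Thus $\E[D_k\mid\A_{k-1}]=-\E[J_k(\hO)\mid\A_{k-1}]$, and Lemma~\ref{lem:jumps} applies.

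(b) Let $\nu$ be the measure $\kappa\wedge\kappa^{*(r+1)}$ normalised to mass one. The densities $a:=d\nu/d\kappa$ and $h:=d\nu/d\kappa^{*(r+1)}$ have bounded versions. Weighting $O_{k+r}$ by $h$ would treat the signal correctly, but it would distort the noise, which may depend on the intermediate gaps. We therefore rearrange $h$. Put $h_l(y):=\int h(y+s)\,\kappa^{*l}(ds)$, with $h_0=h$, and
\[
d_i(s_0,\dots,s_i):=h_{r-i}(s_0+\dots+s_i)-h_{r-i+1}(s_0+\dots+s_{i-1}),\qquad 0\le i\le r.
\]
Each $d_i$ has $\kappa$-integral zero in its last argument, and $h(s_0+\dots+s_r)=1+\sum_id_i(s_0,\dots,s_i)$ because $h_{r+1}(0)=1$. Define
\[
c(s_0,\dots,s_r):=1+\sum_{i=0}^rd_i(s_0,\dots,s_{i-1},s_r).
\]
Then $\int c\,\kappa(ds_r)=1$. Exchanging $s_i$ and $s_r$ in the $i$-th term shows that, for $G\in L^1(\kappa^{*(r+1)})$,
\[
\int c(s)\,G(s_0+\dots+s_r)\,\kappa^{\otimes(r+1)}(ds)=\int hG\,d\kappa^{*(r+1)}=\int G\,d\nu .
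\]
Set $a_k:=a(\Delta_k)$ and $c_k:=c(\Delta_k,\dots,\Delta_{k+r})$. By Assumption~\ref{ass:basic}(i), the gaps $\Delta_k,\Delta_{k+1},\dots$ are i.i.d.\ and independent of $\A_{k-1}\vee\sigma(\xi)$. Given this $\sigma$-algebra, $a_kX_{t_k}$ and $c_kX_{t_{k+r}}$ therefore both have mean $\int X_{t_{k-1}+s}\,\nu(ds)$, so the signal cancels in \eqref{eq:contrast}. By Assumption~\ref{ass:basic}(iii), $\E[a_k\epsilon_k\mid\A_{k-1}]=\beta_k$ and $\E[c_k\epsilon_{k+r}\mid\A_{k+r-1}]=\beta_{k+r}$.
\end{proof}

For a multiple $m$ of $r$ let $B_k^m:=D_k+D_{k+r}+\dots+D_{k+m-r}$, with $B_k^0:=0$. By \eqref{eq:contrast},
\begin{equation}\label{eq:B}
\E[B_k^m\mid\A_{k-1}]=\beta_k-R_k^m .
\end{equation}
The \emph{bias-adapted loss} of a forecast $Y$ at step $k$ adds one linear term to \eqref{eq:oldloss}:
\begin{equation}\label{eq:newloss}
\ell_k^m(Y):=|O_k-Y(t_k)|^2+2B_k^m\int Y\,d\kappa_k .
\end{equation}

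\subsection{Convergence Theorem with a Known Framework}

From now on $c,C>0$ denote constants that may change from line to line. In this section they depend only on the bound for the weights in Definition~\ref{def:contrast}.

\begin{theorem}\label{thm:oracle}
Let Assumptions~\ref{ass:basic} and~\ref{ass:memory} hold with $|X_t|\le1$ and $|O_j|\le1$ for all $t,j$. Suppose there are contrasts of lag $r$, and let $m\ge0$ be a multiple of $r$. Let $\Net$ be a finite set of forecasts at step $k$ that are bounded by $1$, and let $\hat Y$ minimise over $\Net$ the average of \eqref{eq:newloss} on $N$ i.i.d.\ training paths. Then
\[
\E\,\|\hat Y-\hX_k\|_k^2\le C\Big(\min_{Y\in\Net}\|Y-\hX_k\|_k^2+\rho(m+1)^2+\frac{(m+1)(1+\log|\Net|)}N\Big).
\]
More precisely, if $Y,Y^*\in\Net$ and $\delta:=\|Y-Y^*\|_k\ge4\big(\|Y^*-\hX_k\|_k+\rho(m+1)\big)$, then
\begin{equation}\label{eq:select}
\P(\hat Y=Y)\le\exp\big(-cN\delta^2/(m+1)\big).
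\end{equation}
\end{theorem}

For example, $\Net$ may consist of all PD-NJ-ODEs of a given size, with clipped output and weights of finite precision. The key fact is that $B_k^m$ fluctuates like $\sqrt m$, although we assume no mixing of the signal.

\begin{lemma}\label{lem:conc}
Let Assumption~\ref{ass:basic} hold with $|X_t|,|O_j|\le1$, and let there be contrasts of lag $r$. Then $\tilde B:=B_k^m-\E[B_k^m\mid\A_{k-1}]$ satisfies $\E[e^{\lambda\tilde B}\mid\A_{k-1}]\le e^{Cm\lambda^2}$ for all real $\lambda$.
\end{lemma}

\begin{proof}
We may assume $m\ge1$. The variables $\zeta_j:=D_j-\beta_j+\beta_{j+r}$ are uniformly bounded and $\A_{j+r}$-measurable, and $\E[\zeta_j\mid\A_{j-1}]=0$ by \eqref{eq:contrast}. Moreover,
\[
\tilde B=\sum_{l=0}^{m/r-1}\zeta_{k+lr}-(\beta_{k+m}-R_k^m).
\]
Since $j+r\le j+2r-1$, the terms with even $l$ are martingale differences, and so are the terms with odd $l$. The last term is bounded and conditionally centered. We apply Hoeffding's lemma successively to each of these three parts and combine them by H\"older's inequality.
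\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
By \eqref{eq:B}, $\E[B_k^m\int Yd\kappa_k]=\E[(\beta_k-R_k^m)Y(t_k)]$. Together with \eqref{eq:oldloss} this gives
\begin{equation}\label{eq:newmin}
\E\,\ell_k^m(Y)=\|Y-\hX_k-R_k^m\|_k^2+\text{a term not depending on }Y .
\end{equation}
Let $u:=Y-Y^*$, $\bar u:=\int u\,d\kappa_k$ and $V:=\ell_k^m(Y)-\ell_k^m(Y^*)$. By \eqref{eq:newmin} and the assumption on $\delta$,
\[
\E V\ge\delta^2-2\delta\,\|Y^*-\hX_k-R_k^m\|_k\ge\delta^2/2 .
\]
Write $V=V_1+2\bar u\tilde B$. Then $|V_1|\le4|u(t_k)|+8|\bar u|$, so $V_1$ is bounded, $\E V_1^2\le C\delta^2$ and $\E V_1=\E V$. For $0\le\lambda\le1/(m+1)$ it follows that $\E e^{-2\lambda(V_1-\E V_1)}\le e^{C\lambda^2\delta^2}$. Since $\bar u$ is $\A_{k-1}$-measurable, $m\lambda^2\bar u^2\le4$ and $\E\bar u^2\le\delta^2$, Lemma~\ref{lem:conc} gives
\[
\E e^{-4\lambda\bar u\tilde B}\le\E e^{Cm\lambda^2\bar u^2}\le1+Cm\lambda^2\delta^2 .
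\]
By Cauchy--Schwarz, $\E e^{-\lambda V}\le\exp(-\lambda\delta^2/2+C(m+1)\lambda^2\delta^2)$. The event $\hat Y=Y$ implies that a sum of $N$ independent copies of $V$ is not positive. Markov's inequality, with $\lambda$ a small multiple of $1/(m+1)$, proves \eqref{eq:select}. For the first claim we take $Y^*$ closest to $\hX_k$, sum \eqref{eq:select} over $\Net$ and integrate the resulting tail bound.
\end{proof}

\subsection{A Practical Note on the Bias-Adapted Loss}

For Poisson times with rate $\lambda$ we have $d\kappa^{*2}/d\kappa(s)=\lambda s$. For bounded variables, the computation in Lemma~\ref{lem:contrast}(b) with $\nu=\kappa^{*2}$ shows that $D_k=\lambda\Delta_kO_k-O_{k+1}$ satisfies \eqref{eq:contrast}. Then $O_k-B_k^m$ is the statistic in \eqref{eq:poisson}.

One could also try to regress $O_{k+m}$ directly on $\A_{k-1}$ and $t_{k+m}$. To learn a forecast at horizon at most $1$ in this way, $m+1$ gaps must fit into one unit of time, which has probability at most $\lambda^{m+1}/(m+1)!$. The loss \eqref{eq:newloss} replaces this factorial cost by a linear one, because it moves through the measurements one contrast at a time.

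\section{Minimax Rates}\label{sec:minimax}

We now show that neither the overlap condition of Lemma~\ref{lem:contrast}(b) nor the factor $m+1$ in Theorem~\ref{thm:oracle} can be improved.

\subsection{Setting for the Minimax Problem}

Fix a renewal framework whose known gap law $\kappa$ has finite variance. The initial information $\A_0$ is generated by a variable $H$ with known law $\pi$ on an arbitrary measurable space, and $\A_k=\sigma(H,t_1,O_1,\dots,t_k,O_k)$. The target is
\[
f(H):=\E[X_{t_1}\mid H]=\int\hX_1\,d\kappa_1 .
\]
This is the part of the forecast that is affected by the bias. The remainder $\hX_1-f=\hO_1-\int\hO_1\,d\kappa_1$ is an ordinary regression problem.

Let $\F$ be a non-empty convex set of functions with values in $[-1/8,1/8]$, equipped with the norm $\|\cdot\|$ of $L^2(\pi)$, and fix a memory profile $\rho$. We consider all models that satisfy Assumptions~\ref{ass:basic} and~\ref{ass:memory} with $|X_t|,|O_j|\le1$ and $f\in\F$. An estimator sees $N$ i.i.d.\ records $(H,(t_j,O_j)_{j\le K})$, where $1\le K\le\infty$. The minimax risk is
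\[
\Risk_{N,K}:=\inf_{\hat f}\sup\,\E\|\hat f-f\|^2 ,
\]
with the supremum taken over these models.

A set is \emph{$\eta$-separated} if its elements have mutual distances greater than $\eta$. The \emph{local entropy} $\Ent(\eta)$ is the supremum of $\log|S|$ over all $\eta$-separated sets $S\subset\F$ that lie in a closed ball of radius $4\eta$ with center in $\F$. Shrinking $S$ towards the center shows that $\Ent$ is non-increasing. We define the \emph{memory length} and the \emph{critical radius} by
\begin{equation}\label{eq:critical}
M(\eta):=\min\{j\ge1:\rho(j)\le\eta\},\qquad
\eta_N:=\sup\{\eta>0:N\eta^2\le M(\eta)\,\Ent(\eta)\},
\end{equation}
with $\sup\emptyset:=0$. We also set $\rho(\infty):=0$.

\subsection{Minimax Theorem}

\begin{theorem}\label{thm:minimax}
There are constants $c,C>0$, depending only on $\kappa$, such that the following holds.
\begin{enumerate}[label=(\alph*)]
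\item If $\kappa$ is singular to $\kappa^{*j}$ for every $j\ge2$, then $\Risk_{N,K}\ge c\min(\rho(1),\diam\F)^2$ for all $N$ and $K$.
\item Otherwise, let $r\ge1$ be minimal such that $\kappa$ is not singular to $\kappa^{*(r+1)}$. Then for all $N\ge1$ and $r\le K\le\infty$,
\[
c\min\big(\eta_N+\rho(K),\,\diam\F\big)^2\le\Risk_{N,K}\le C\min\big(\eta_N+\rho(K-r+1),\,\diam\F\big)^2 .
\]
In particular $\Risk_{N,\infty}\asymp\eta_N^2$. The upper bound is attained by minimising the bias-adapted loss over a finite subset of $\F$.
\end{enumerate}
\end{theorem}

For conditionally centered noise, $M\equiv1$ and \eqref{eq:critical} is Le Cam's classical equation. Thus an unknown bias multiplies the number of paths needed for accuracy $\eta$ by the memory length $M(\eta)$, whatever the class $\F$. Note also that the risk in (a) stays large even if all measurements after the first are unbiased.

For the lower bound in (b) we let a perturbation of the signal fade slowly, while the noise hides everything about it that can be foreseen one step ahead.

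\begin{lemma}\label{lem:hard}
Let $M\ge1$ and $f_0\in\F$. For each $f\in\F$ there is a model $P_f$ with target $f$ that satisfies Assumption~\ref{ass:basic} and $|X_t|,|O_j|\le1$, such that
\[
|\beta_k|\le|f-f_0|(H)\,\one_{\{k<M\}}
\qquad\text{and}\qquad
\KL(P_f\,\|\,P_{f_0})\le C\,\|f-f_0\|^2/M .
\]
Here $\KL$ is the Kullback--Leibler divergence between the laws of one infinite record.
\end{lemma}

\begin{proof}
Let $\mu:=\E\Delta_1$, $T:=\mu\max(2,M/2)$ and
\[
g(t):=\frac{(1-t/T)_+}{\E(1-\Delta_1/T)_+},\qquad \bar g_k:=\int g(t_{k-1}+s)\,\kappa(ds).
\]
The denominator is at least $1/2$. Hence $g$ is non-increasing and $2/T$-Lipschitz, $0\le g\le2$ and $0\le\bar g_k\le\bar g_1=1$. With $u:=(f-f_0)(H)$ and $\xi:=H$, set
\[
X_t:=f_0(H)+u\,g(t).
\]
Given $\A_{k-}$, let $O_k\in\{-1,1\}$ have mean $f_0(H)+u\,(g(t_k)-\bar g_k\one_{\{k<M\}})$. This mean and $X_t$ are bounded by $5/8$. The target is $f$, and $\beta_k=-u\,\bar g_k\one_{\{k<M\}}$ is $\A_{k-1}$-measurable.

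The divergence of a sign variable with mean $a$ from one with mean $b$ is at most $(a-b)^2/(1-b^2)$. The law of $H$ and the kernels of the times do not depend on $f$. The chain rule therefore gives
\[
\KL(P_f\,\|\,P_{f_0})\le2\|f-f_0\|^2\Big(\sum_{k<M}\E\Var\big(g(t_k)\mid t_{k-1}\big)+\sum_{k\ge M}\E\,g(t_k)^2\Big).
\]
The first sum is at most $4M\Var(\Delta_1)/T^2\le C/M$. For $k\ge\max(4,M)$ we have $T\le k\mu/2$. The Chernoff bound for the lower tail of a sum of non-negative variables then gives
\[
\E\,g(t_k)^2\le4\,\P(t_k<k\mu/2)\le4\exp\big(-k\mu^2/(8\E\Delta_1^2)\big).
\]
Terms with $M\le k<4$ are at most $4$ and occur only if $M<4$. So the second sum is at most $C/M$ as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
We may assume $\diam\F>0$. By convexity, $\Ent(\eta)\ge\log2$ for $\eta<\diam\F$, while $\Ent(\eta)=0$ for $\eta\ge\diam\F$. Hence $0<\eta_N\le\diam\F$. As $M\Ent$ is non-increasing, the inequality in \eqref{eq:critical} holds for $\eta<\eta_N$ and fails for $\eta>\eta_N$.

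\emph{Part (a).} Choose a Borel set $S$ with $\kappa(S)=1$ and $\kappa^{*j}(S)=0$ for all $j\ge2$. Choose $f,f_0\in\F$ at distance $\min(\rho(1),\diam\F/2)$. Given $\A_{k-}$, let $O_k$ be a sign variable with mean $f_0(H)$. These data arise from the signal $X_t=f_0(H)$ with zero bias. They also arise from $X_t=f_0(H)+(f-f_0)(H)\one_S(t)$ with $\beta_1=(f_0-f)(H)$ and $\beta_k=0$ for $k\ge2$. Both models are admissible, and their targets are $f_0$ and $f$. Thus $\Risk_{N,K}\ge\|f-f_0\|^2/4$.

\emph{Lower bound in (b).} For $K<\infty$ take $f,f_0$ at distance $\min(\rho(K),\diam\F/2)$. Compare the first model above with the model that has $X_t=f(H)$, sign observations and $\beta_k=(f_0-f)(H)\one_{\{k\le K\}}$. It is admissible because $\rho(j)\ge\rho(K)$ for $j\le K$, and its first $K$ observations have the same law. Hence $\Risk_{N,K}\ge c\min(\rho(K),\diam\F)^2$.

It remains to show $\Risk_{N,K}\ge c\eta^2$ for $\eta<\eta_N$. Let $M:=M(\eta)$ and $0<\theta\le1/4$. Since $N\eta^2\le M\Ent(\eta)\le M\Ent(\theta\eta)$, there are $f_0\in\F$ and a $\theta\eta$-separated set $\{f_1,\dots,f_L\}\subset\F$ with
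\[
L\ge2,\qquad M\log L\ge N\eta^2,\qquad\|f_i-f_0\|\le4\theta\eta\le\eta .
\]
We have $\rho(j)>\eta$ for $j<M$, so the models $P_{f_i}$ of Lemma~\ref{lem:hard} satisfy Assumption~\ref{ass:memory}. For $N$ records, their divergence from $P_{f_0}$ is at most $CN\theta^2\eta^2/M\le C\theta^2\log L$. Fix $\theta$ with $C\theta^2\le1/10$. Then every test between the $L$ models errs with probability at least $1/4$ under one of them, by Fano's inequality if $L\ge4$ and by Pinsker's inequality if $L\le3$. Therefore $\Risk_{N,K}\ge(\theta\eta/2)^2/4$.

\emph{Upper bound in (b).} Let $\eta:=2\eta_N+\rho(K-r+1)$. If $\eta\ge\diam\F$, any fixed element of $\F$ is a good enough estimator, so assume $\eta<\diam\F$. Let $m\ge0$ be the smallest multiple of $r$ with $m+1\ge M(\eta)$. Since $M(\eta)\le K-r+1$, we have
\[
m+1\le K,\qquad\rho(m+1)\le\eta,\qquad m+1\le rM(\eta).
\]
In particular $\ell_1^m$ can be computed from a record. Since $\eta>\eta_N$, we also have $N\eta^2/(m+1)\ge\Ent(\eta)/r$.

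For $y\ge\eta$, every ball of radius $4y$ in $\F$ is covered by at most $e^{\Ent(\eta)}$ balls of radius $y$ with centers in $\F$. By induction, a ball of radius $4^j\eta$, $j\ge1$, contains at most $e^{j\Ent(\eta)}$ points of any $\eta$-separated set. So there is a finite maximal $\eta$-separated set $\Net\subset\F$, and it contains some $f^*$ with $\|f^*-f\|\le\eta$. We regard the elements of $\Net$ as forecasts that are constant in $s$, and let $\hat f$ minimise the empirical loss $\ell_1^m$. For such forecasts \eqref{eq:newmin} holds with $f$ in place of $\hX_1$, and hence so does \eqref{eq:select}. For $j\ge2$ this gives
\begin{equation}\label{eq:shell}
\P\big(4^j\eta\le\|\hat f-f^*\|<4^{j+1}\eta\big)\le\exp\Big((j+1)\Ent(\eta)-\frac{c\,16^jN\eta^2}{m+1}\Big).
\end{equation}
The exponent is at most $(j+1-c\,16^j/r)\,\Ent(\eta)$, and $\Ent(\eta)\ge\log2$. Summing over $j$ beyond a constant yields $\E\|\hat f-f^*\|^2\le C\eta^2$.
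\end{proof}

\subsection{Adaptation to the Memory Profile}

The estimator above uses $\rho$ to choose $m$. The method of \citet{Lepski} removes this last piece of knowledge about the noise.

\begin{cor}
In case (b), let $N\ge2$ and define $\tilde\eta_N$ by \eqref{eq:critical} with $\Ent+\log N$ in place of $\Ent$. There is an estimator that does not depend on $\rho$ and has risk at most $C(\tilde\eta_N+\rho(K-r+1))^2$ for every memory profile $\rho$.
\end{cor}

\begin{proof}
Let $m$ range over the multiples of $r$ with $1\le m+1\le\min(K,N)$, and put
\[
\delta_m:=2\sup\{y>0:Ny^2\le(m+1)(\Ent(y)+\log N)\}.
\]
Since $\Ent$ is non-increasing, $\delta_m\le\delta_{m+r}\le\sqrt{r+1}\,\delta_m$. Let $\hat f_m$ minimise the empirical loss $\ell_1^m$ over a maximal $\delta_m$-separated set. The argument for \eqref{eq:shell} gives a constant $C_1$ such that $\|\hat f_m-f\|\le C_1(\delta_m+\rho(m+1))$ with probability at least $1-N^{-2}$. So this holds for all $m$ outside an event of probability $1/N\le C\tilde\eta_N^2$. We select the smallest $\hat m$ with $\|\hat f_{\hat m}-\hat f_m\|\le4C_1\delta_m$ for all $m\ge\hat m$.

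Let $m_*$ be the first index with $\rho(m_*+1)\le\delta_{m_*}$, or the last index if there is none. On the good event $\hat m\le m_*$, and hence
\[
\|\hat f_{\hat m}-f\|\le5C_1\delta_{m_*}+C_1\rho(m_*+1).
\]
Let $\eta:=2\tilde\eta_N+\rho(K-r+1)$. We may assume $r\eta^2\le\log2$, since otherwise the claim is trivial. The smallest multiple $m_0\ge0$ of $r$ with $m_0+1\ge M(\eta)$ satisfies $m_0+1\le K$ and $m_0+1\le rM(\eta)\le rN\eta^2/\log N\le N$. It is therefore an index, and $\delta_{m_0}\le2\sqrt r\,\eta$. If $m_*<m_0$, then $\rho(m_*+1)\le\delta_{m_*}\le\delta_{m_0}$. If $m_*\ge m_0$, then $\rho(m_*+1)\le\eta$, and either $m_*=m_0$ or $\delta_{m_*-r}<\rho(m_*-r+1)\le\eta$. In each case the error is at most $C\eta$.
\end{proof}

\subsection{Examples of Rates}

\begin{example}[Which schedules allow learning]
Poisson times and independently thinned grids belong to case (b) with $r=1$, so the two bounds match for every $K$. A regular grid belongs to case (a). Gaps that are uniform on $[a,b]$ allow learning if and only if $b>2a$. Gaps with support $\{1,3\}$ allow it, whereas gaps with support $\{2,3\}$ do not. What matters is that one gap can be exactly as long as several gaps together.
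\end{example}

\begin{example}[The price of memory]
Let $K=\infty$ and $\Ent(\eta)\asymp\eta^{-p}$ for small $\eta$. Finite-dimensional classes have $p=0$, and H\"older balls of smoothness $\alpha$ on $[0,1]^d$ with uniform $\pi$ have $p=d/\alpha$. In case (b), as $N\to\infty$,
\[
\Risk_{N,\infty}\asymp
\begin{cases}
N^{-2/(2+p)} & \text{if }\rho\equiv0,\\
(N/\log N)^{-2/(2+p)} & \text{if }\rho(j)=e^{-\gamma j},\\
N^{-2/(2+p+1/\gamma)} & \text{if }\rho(j)=j^{-\gamma},
\end{cases}
\]
for any $\gamma>0$. With exponential forgetting, records with a multiple of $\log N$ observations already give this rate. For $p>0$ the adaptive estimator attains all three rates.
\end{example}

\section{Online Prediction of a Single Path}\label{sec:online}

Finally we dispense with the training set. One path is observed, and before step $k$ each of $L\ge2$ experts announces an $\A_{k-1}$-measurable prediction $f_k^i\in[-1,1]$. The forecaster then issues an $\A_{k-1}$-measurable prediction $p_k$. It is judged on the \emph{clean} signal, which it never sees, through the regret
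\[
\operatorname{Reg}_n:=\max_{i\le L}\;\E\sum_{k=1}^n\Big(|p_k-X_{t_k}|^2-|f_k^i-X_{t_k}|^2\Big).
\]
Assumption~\ref{ass:basic} allows $X$ to be any fixed bounded measurable function. It also allows an adversary, who knows $X$ and the past, to choose $\epsilon_k$ just before $t_k$ is drawn. As in Remark~\ref{rem:cesaro}, we only restrict the window averages
\[
\bar R_k^m:=\E\big[\tfrac1m(\epsilon_{k+1}+\dots+\epsilon_{k+m})\;\big|\;\A_{k-1}\big].
\]
On the grid $t_k=k$ this does not prevent linear regret: the two signals $X_k=\pm(-1)^k/2$ with $\epsilon_k=-X_k$ give identical data, although $|\bar R_k^m|\le1/m$.

\begin{theorem}\label{thm:online}
Let Assumptions~\ref{ass:basic} and~\ref{ass:overlap} hold with known kernels and $|X_t|,|O_j|\le1$. For every $m\ge1$ there is a forecaster with
\[
\operatorname{Reg}_n\le Cm^2\log L+2\sum_{k=1}^n\E|\bar R_k^m|^2,
\]
where $C$ depends only on $\Lambda$. In particular, if $0<\gamma\le1$ and $\|\bar R_k^m\|_{L^2}\le m^{-\gamma}$ for all $k,m$, then a suitable $m$ gives
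\[
\operatorname{Reg}_n\le C\,n^{1/(1+\gamma)}(\log L)^{\gamma/(1+\gamma)}\qquad\text{for }n\ge\log L.
\]
No forecaster has worst-case regret $o(n^{1/(1+\gamma)})$ under this condition, even for Poisson times, two experts and deterministic signals.
\end{theorem}

The forecaster combines our contrasts with second-order exponential weights \citep{Gaillard,Wintenberger}, run on interleaved subsequences as in \citet{Weinberger}.

\begin{proof}
\emph{Upper bound.} Let $x_k:=\E[X_{t_k}\mid\A_{k-1}]$ and $W_k:=O_k-m^{-1}\sum_{l=1}^mB_k^l$, built from contrasts of lag $1$. Then $W_k$ is $\A_{k+m}$-measurable, and $\E[W_k\mid\A_{k-1}]=x_k+\bar R_k^m$ by \eqref{eq:B}. By Lemma~\ref{lem:conc}, the boundedness of $O_k$ and H\"older's inequality,
\[
\E\big[e^{y(W_k-x_k-\bar R_k^m)}\mid\A_{k-1}\big]\le e^{C_2my^2}\qquad\text{for all real }y.
\]
Put $v:=C_2m+16$, $\lambda:=1/(4v)$ and $u_k^i:=f_k^i-p_k$. Let $G_k^i:=0$ for $k\le m+1$, and define recursively
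\[
p_k:=\frac{\sum_ie^{G_k^i}f_k^i}{\sum_ie^{G_k^i}},\qquad
G_{k+m+1}^i:=G_k^i+\lambda u_k^i(W_k-p_k)-\lambda^2v\,(u_k^i)^2 .
\]
Then $G_k^i$ and $p_k$ are $\A_{k-1}$-measurable. The variable $b_k:=x_k+\bar R_k^m-p_k$ satisfies $|b_k|\le4$, so $y_i:=\lambda u_k^ib_k$ satisfies $|y_i|\le1/8$. Using $e^{y-y^2}\le1+y$ for $|y|\le1/2$ and $\sum_ie^{G_k^i}u_k^i=0$, we get
\[
\sum_i\E\big[e^{G_{k+m+1}^i}\mid\A_{k-1}\big]\le\sum_ie^{G_k^i}e^{y_i-y_i^2}\le\sum_ie^{G_k^i}.
\]
Hence $\E e^{G_k^i}\le L$, and $\E G_k^i\le\log L$ by Jensen's inequality. We add these bounds for $k=n+1,\dots,n+m+1$, which covers each residue class modulo $m+1$ once, and divide by $\lambda$:
\[
\sum_{k=1}^n\E[u_k^ib_k]\le\frac14\sum_{k=1}^n\E(u_k^i)^2+4v(m+1)\log L .
\]
The expected regret against expert $i$ in round $k$ equals $\E[2u_k^ib_k-2u_k^i\bar R_k^m-(u_k^i)^2]$. Since $-u^2/2-2uR\le2R^2$, the first claim follows. For the second, take $m=\lceil(n/\log L)^{1/(2+2\gamma)}\rceil$.

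\emph{Lower bound.} Consider Poisson times with rate $1$. Let $\omega:=n^{-1/(2+2\gamma)}$, $\eta:=\omega^\gamma/64$ and $z:=(1-\mathrm i\omega)^{-1}$, and put
\[
s_k:=\E[\sin\omega t_k\mid t_{k-1}]=\operatorname{Im}(ze^{\mathrm i\omega t_{k-1}}).
\]
The experts predict $\eta s_k$ and $-\eta s_k$. Under $P_\pm$ the signal is $\pm\eta\sin\omega t$, and $O_k$ is a sign variable with conditional mean $\pm\eta(\sin\omega t_k-s_k)$. Thus $\beta_k=\mp\eta s_k$. Since $|z|\le1$ and $|1-z|=\omega|z|$,
\[
|\bar R_k^m|\le\frac\eta m\Big|\sum_{j=1}^mz^{j+1}\Big|\le\eta\min\Big(1,\frac2{\omega m}\Big)\le\eta\Big(\frac2{\omega m}\Big)^{\gamma}\le m^{-\gamma},
\]
so both models are admissible. Over $n$ steps, each has divergence at most $n\eta^2\omega^2=64^{-2}$ from the model with fair signs. By Pinsker's inequality, their total variation distance is at most $1/32$.

Under $P_\pm$ the regret is at least $\E_\pm Q_\pm$, where $Q_\pm:=\sum_{k\le n}(p_k\mp\eta s_k)^2$. Clipping $p_k$ to $[-\eta,\eta]$ increases neither sum, so we may assume $Q_\pm\le4\eta^2n$. Moreover $Q_++Q_-\ge2\eta^2\sum_ks_k^2$. With $w:=(1-2\mathrm i\omega)^{-1}$ and $n$ large,
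\[
\sum_{k=1}^n\E s_k^2=\frac12\sum_{k=1}^n\big(|z|^2-\operatorname{Re}(z^2w^{k-1})\big)\ge\frac n4-\frac3{2\omega}\ge\frac n8 .
\]
Therefore $\E_+Q_++\E_-Q_-\ge\eta^2n/4-4\eta^2n/32=c\,n^{1/(1+\gamma)}$.
\end{proof}

\section{Conclusion}

We showed that the conditional bias required by \citet{AHKT} can be read off from the jumps of the model trained without it. For renewal frameworks we characterised when the optimal prediction can be learned and how many paths this takes. In this problem irregular observation times are a resource, since they reveal information that no amount of regularly sampled data contains.

The results are theoretical, and we have not run experiments. The rates assume bounded variables and a known observation framework. For an unknown dependent framework we proved identification and the bound \eqref{eq:twostage}, and its minimax rate remains open.

\end{document}
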